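\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\H{\mathcal{H}}
\def\bt{\mathbf{t}}
\def\bpi{\boldsymbol{\pi}}
\DeclareMathOperator{\per}{per}

\begin{document}

\title{The Price of One Shared Policy for Resource Allocation in Exchangeable V2X Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated reinforcement learning gives every link of a vehicle-to-everything (V2X) network the same model. We determine how much is lost, in the worst case, when $K$ links run one policy without unique indices instead of $K$ jointly optimized policies. The network is assumed exchangeable, meaning that its law does not depend on how the links are numbered. Geometry, fading and correlations are otherwise arbitrary, and policies are unrestricted functions of local observations. Suppose first that these observations are not affected by the links' actions within an episode. For the weighted sum rate, the worst-case loss factor is then exactly $e$, and it is approached by slotted ALOHA. For packet delivery within $T$ slots, it is $\Theta(\sqrt{\log T})$, with constants independent of the network size. Both upper bounds come from a rule in which each link imitates a randomly chosen link or stays silent. If links also observe past interference and their own past rates, the worst-case factor becomes exactly $K^K/K!$ for both objectives, already with two slots.
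\end{abstract}

\section{Introduction}

In a V2X network, vehicle-to-vehicle (V2V) links reuse the spectrum of vehicle-to-infrastructure (V2I) links. Channels change too quickly for global channel state information (CSI) to be collected, so each V2V link must choose its sub-channel and power from local observations. Multi-agent reinforcement learning (MARL) is a common way to train such decision rules \cite{liang}. Federated reinforcement learning (FRL) pools the experience of all links into one model \cite{li,xu}.

Pooling has a possible cost, because links avoid interference by behaving differently. A common model can recover this freedom if each link feeds it a unique index. The indices must then be kept distinct while vehicles arrive and leave, and the model must represent $K$ separate behaviors. This raises a question that precedes the choice of training algorithm: how much performance can one policy retain without such indices?

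\subsection{Related works}

Our starting point is the work of Xu, Zhou and Li \cite{xu}. They pose FRL as the maximization of a potential under a consensus constraint on the local models, solve it by an inexact ADMM called PASM, and analyze convergence to stationarity. They consider two objectives, packet delivery and weighted sum rate, and include the agent index among the inputs of the policy. In some of their sum-rate experiments independent learners beat federated averaging, which they attribute partly to the freedom of keeping separate policies. The value of that freedom is not bounded there.

For general cooperative MARL, a shared policy can be worse than separate policies by a factor exponential in the number of agents \cite{kuba}, while an index input restores optimality \cite{terry}. In symmetric teams, a locally optimal shared strategy is a Nash equilibrium \cite{emmons}, but this does not compare its value with the unconstrained optimum. Optimal symmetric strategies are studied in \cite{sudhakara}, and they are asymptotically optimal in mean-field teams \cite{sanjari}. In that regime each agent has vanishing influence, whereas one nearby transmitter can destroy a wireless link however large the network is.

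On the collision channel, identical independent transmitters attain asymptotically $1/e$ of the throughput of time division \cite{roberts}. Random access with link-specific access probabilities is compared with scheduling in \cite{chafekar}. The use of feedback to break symmetry is studied in \cite{cigler,zhang}. To our knowledge, no multiplicative bound independent of $K$ was known for policy sharing with general interference and local CSI.

\subsection{Contribution}

We call the ratio between the best value of separate policies and the best value of one shared policy the \emph{price of sharing}. For exchangeable networks and the two objectives of \cite{xu}, we obtain three results. The first two assume exogenous observations, which the V2V actions of the current episode do not affect.
\begin{itemize}
\item For the weighted sum rate, the price is less than $e$, and no smaller constant holds for all $K$. Averaging any $K$ policies and adding a silence probability of $1/(1+\sqrt K)$ keeps at least $1/e$ of the expected V2V sum rate and lowers no expected V2I rate.
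\item For delivery of an unchanged payload within $T$ slots, the worst-case price is $\Theta(\sqrt{\log T})$. The upper bound rests on a new comparison, at the same threshold, between a random permutation and thinned independent sampling.
\item When interference and rate feedback are added to the observations, the worst-case price is exactly $K^K/K!$. Thus the first two results cannot be extended to feedback without restricting the channel model.
\end{itemize}
These results concern what a shared policy can achieve. They do not assert that a particular training algorithm finds it.

\subsection{Organization}

Section II gives the model. Section III presents the sharing rule and its guarantees. Section IV matches them with lower bounds and treats feedback. Section V concludes, and the appendices contain the proofs.

\section{System model and problem formulation}

There are $K\ge2$ V2V links, $N$ sub-channels with one V2I link each, and $T$ slots per episode. We write $[m]=\{1,\dots,m\}$ and use natural logarithms. In each slot, V2V link $k$ selects one sub-channel and a power from a finite set containing $0$. Let $P_{k,t}[n]$ be its power on sub-channel $n$. As in \cite{xu}, the V2I powers are fixed. We may therefore divide each gain by the noise plus V2I interference at its receiver. With unit bandwidth, the V2V and V2I rates are
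\begin{align*}
C^v_{k,t}&=\sum_{n}\log\Big(1+\frac{P_{k,t}[n]\,g_{k,t}[n]}{1+I_{k,t}[n]}\Big),\qquad I_{k,t}[n]=\sum_{j\ne k}P_{j,t}[n]\,g_{j,k,t}[n],\\
C^{\mathrm i}_{n,t}&=\log\Big(1+\frac{h_t[n]}{1+\sum_kP_{k,t}[n]\,\tilde g_{k,t}[n]}\Big).
\end{align*}
All gains are nonnegative random variables, and the interference-free rates have finite means.

Before slot $t$, link $k$ receives a signal $o_{k,t}$. The \emph{environment} $\H$ is the collection of all gains and signals. It is drawn from a law that does not depend on the V2V actions.

\begin{assumption}[Exchangeability]\label{a:ex}
The law of $\H$ is invariant under every renumbering of the V2V links.
\end{assumption}

No independence across links or slots is required. Any vehicle drop, and even any fixed topology, satisfies the assumption once the links are numbered uniformly at random.

\begin{assumption}[Exogenous observations]\label{a:obs}
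The action of link $k$ in slot $t$ is a function of $o_{k,1},\dots,o_{k,t}$ and a private random seed $\xi_k$.
\end{assumption}

Throughout, seeds are i.i.d.\ and independent of $\H$. The signals may contain local CSI, positions, velocities, the remaining time, and information about neighbors. Assumption \ref{a:obs} excludes two further inputs used in \cite{xu}: the V2V interference of the previous slot and the remaining payload. Section IV-C treats these.

A \emph{policy} is any measurable rule for choosing actions from the permitted information. A \emph{profile} $\bpi=(\pi_1,\dots,\pi_K)$ assigns $\pi_k$ to link $k$. It is \emph{shared} if all $\pi_k$ coincide. One model with a unique index as input counts as a general profile. Given a payload $B>0$ and a weight $\omega\in[0,1]$, the two objectives are as follows.
\begin{itemize}
\item Scenario I: with the delivery probability $D_k=\Pr(\sum_tC^v_{k,t}\ge B)$, maximize
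\begin{equation}
J_{\rm I}(\bpi)=\omega\sum_{n,t}\E C^{\mathrm i}_{n,t}+\sum_kD_k.\tag{P1}
\end{equation}
\item Scenario II: maximize the weighted sum rate
\begin{equation}
J_{\rm II}(\bpi)=\omega\sum_{n,t}\E C^{\mathrm i}_{n,t}+(1-\omega)\sum_{k,t}\E C^v_{k,t}.\tag{P2}
\end{equation}
\end{itemize}
For either objective $J$, the price of sharing of a network with positive optimum is
\[
\Gamma=\frac{\sup_{\bpi}J(\bpi)}{\sup_{\pi}J(\pi,\dots,\pi)}.
\]
An independent random seed common to all links changes neither supremum, since it can be fixed at a favorable value.

\section{Policy sharing via random indices}

\subsection{The sharing rule}

Algorithm \ref{alg} turns any profile into a shared policy $\bar\pi$. Each link draws an index privately and imitates the link with that index. Several links may draw the same index, and the possibility of silence limits the resulting damage.

\begin{algorithm}
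\caption{Random-index sharing}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: a profile $\bpi$ and numbers $\theta_1,\dots,\theta_K\ge0$ with $\sum_i\theta_i\le1$.
\FOR{each link, independently}
\STATE Draw index $i$ with probability $\theta_i$, and no index with the remaining probability. Draw once per episode (\emph{episode version}) or afresh in every slot (\emph{slot version}).
\STATE With index $i$, apply $\pi_i$ to the link's own observations and seed. With no index, use power $0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By Assumption \ref{a:ex}, the value of $\bpi$ does not change if its policies are dealt to the links by a uniform random permutation. Each link then has the average performance of the $K$ links under $\bpi$. By Assumption \ref{a:obs}, fixing $\H$ and the seeds determines the actions of every link under every index. We compare a random permutation with independent draws for each such fixed realization. This is why the guarantees need no channel model.

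\subsection{Rate analysis}

The rate comparison reduces to a bound on the permanent $\per A=\sum_\sigma\prod_ja_{j,\sigma(j)}$. Appendix A derives it from Br\'egman's inequality \cite{bregman}. A related row-sum bound appears in \cite{huber}.

\begin{lemma}\label{l:per}
If $A\in[0,1]^{m\times m}$ has row sums $r_1,\dots,r_m$ and $c\ge\sqrt m$, then
\[
\frac{\per A}{m!}\le\prod_{j=1}^m\frac{r_j+c}{m+c}.
\]
\end{lemma}

The term $c$ corresponds to silence. With $c=0$, the inequality fails for the identity matrix by the factor $m^m/m!$.

\begin{theorem}\label{t:rate}
Let Assumptions \ref{a:ex} and \ref{a:obs} hold, and apply either version of Algorithm \ref{alg} to any profile $\bpi$.
\begin{enumerate}
\item If all $\theta_i\le1/(K+\sqrt K)$, then $\E_{\bar\pi}C^{\mathrm i}_{n,t}\ge\E_{\bpi}C^{\mathrm i}_{n,t}$ for all $n,t$.
\item If all $\theta_i=1/(K+\sqrt K)$, then for all $k,t$,
\[
\E_{\bar\pi}C^v_{k,t}\ge\frac{\rho_K}K\sum_{j}\E_{\bpi}C^v_{j,t},\qquad
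\rho_K:=\frac{K}{K+\sqrt K}\Big(1-\frac1{K+\sqrt K}\Big)^{K-1}>\frac1e.
\]
\end{enumerate}
\end{theorem}

For memoryless policies, part 2) is a guarantee for the aggregation step
\[
\bar\pi(a|o)=\frac{\sum_i\pi_i(a|o)+\sqrt K\,\mathbf 1\{a=\text{silence}\}}{K+\sqrt K}.
\]
It holds however far apart the local models are. The same comparison shows that high reliability survives sharing if a packet spans many slots and the payload is reduced by a factor of about $e$.

\begin{corollary}\label{c:rel}
Let Assumptions \ref{a:ex} and \ref{a:obs} hold, and suppose that V2V rates never exceed $C_{\max}$. Let $\bpi$ have average delivery probability $1-\eta$ for payload $B$. For every $\delta\in(0,1)$, the slot version with $\theta_i=1/(K+\sqrt K)$ satisfies
\[
\Pr\Big(\sum_tC^v_{k,t}<\frac{(1-\delta)^2B}{e}\Big)\le\frac\eta\delta+\exp\Big(-\frac{\delta^2(1-\delta)B}{2eC_{\max}}\Big).
\]
\end{corollary}

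Both statements are proved in Appendix B.

\subsection{Delivery analysis}

Scenario I does not allow a smaller payload, and a bound on the mean rate does not control the probability of reaching an exact threshold. We use the episode version and activate only a fraction of order $\lambda$ of the links. A given index is then duplicated with probability of order $\lambda^2$. The next lemma shows that the rate gained from absent indices can pay for the duplicates once $\lambda^2\log T$ is small.

Put $L=3+\log T$. Fix $m\ge1$ and $s_1,\dots,s_T\ge0$, and define on $\mathbb R_+^T$
\begin{equation}\label{e:f}
f(y)=\sum_tf_t(y[t]),\qquad f_t(z)=\log\Big(1+\frac{s_t}{1+z}\Big).
\end{equation}
Let $x_{j,i}\in\mathbb R_+^T$ be given for rows $j\in[4m]$ and columns $i\in[m]$, with $x_{j,i}=0$ for $j>m$. Rows will be interfering links and columns will be indices. For $\nu\in\mathbb Z_+^m$ with $|\nu|=\sum_i\nu_i\le4m$, choose disjoint sets of rows $Q_1,\dots,Q_m$ with $|Q_i|=\nu_i$ uniformly at random, and set
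\[
G(\nu)=\Pr\Big(f\Big(\sum_i\sum_{j\in Q_i}x_{j,i}\Big)>B\Big).
\]
Set $G(\nu)=0$ if $|\nu|>4m$. Then $G$ is nonincreasing in each coordinate.

\begin{lemma}\label{l:dead}
Let $p=\Pr(f(\sum_ix_{\sigma(i),i})>B)$, where $\sigma$ is a uniform permutation of $[m]$. Let $\A$ contain each column independently with probability $1/16$. Given $\A$, let the $\nu_i$ be independent Poisson variables of mean $\mu=1/(4\sqrt L)$ for $i\in\A$, and zero otherwise. Then $\E G(\nu)\ge p/1280$.
\end{lemma}

\begin{theorem}\label{t:dead}
Let Assumptions \ref{a:ex} and \ref{a:obs} hold, and put $\lambda=1/(32\sqrt L)$. For every profile $\bpi$ there is a set $\A\subseteq[K]$ such that the episode version with $\theta_i=(\lambda/K)\mathbf 1\{i\in\A\}$ lowers no expected V2I rate and satisfies
\[
\sum_kD_k(\bar\pi)\ge\frac{10^{-6}}{\sqrt{3+\log T}}\sum_kD_k(\bpi).
\]
\end{theorem}

The proofs are in Appendices C and D. The payload and deadline are the same on both sides. The numerical constant has not been optimized, and the theorem is meant to identify the order of growth.

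\section{Worst-case price of sharing in V2X networks}

The suprema below range over all parameters of Section II other than the one displayed. The networks used for the lower bounds are constructed for that purpose and are not derived from a path-loss law.

\subsection{Scenario I}

\begin{theorem}\label{t:I}
Let $\Gamma_{\rm I}(T)$ be the supremum of the price in Scenario I over networks with $T$ slots satisfying Assumptions \ref{a:ex} and \ref{a:obs}. There are absolute constants $c_1,c_2>0$ such that, for all $T\ge2$,
\[
c_1\sqrt{\log T}\le\Gamma_{\rm I}(T)\le c_2\sqrt{\log T}.
\]
\end{theorem}

The lower bound, proved in Appendix E, applies to every shared policy. In the construction, a link can deliver only by adopting one of $K$ transmission patterns. Distinct patterns leave a slot free, but two copies of one pattern are likely to block all slots that another link needs. The birthday effect then limits a shared policy to about $\sqrt K$ useful participants, while $\log T$ is of order $K$.

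\subsection{Scenario II}

\begin{theorem}\label{t:II}
Let $\Gamma_{\rm II}(K)$ be the supremum of the price in Scenario II over networks with $K$ V2V links satisfying Assumptions \ref{a:ex} and \ref{a:obs}. Then
\[
(1-1/K)^{1-K}\le\Gamma_{\rm II}(K)\le1/\rho_K<e.
\]
In particular, $\sup_K\Gamma_{\rm II}(K)=e$.
\end{theorem}

The lower bound is slotted ALOHA (Appendix F). Hence fading, geometry, power control, multiple sub-channels and correlated CSI cannot push the price above its limit on the collision channel.

\subsection{Effect of feedback}

Now drop Assumption \ref{a:obs}. After slot $t$, let link $k$ also observe $I_{k,t}[n]$ for all $n$ and its own rate $C^v_{k,t}$, which the remaining payload reveals until delivery. Both separate and shared policies may use this feedback.

\begin{theorem}\label{t:fb}
With this feedback, the supremum of the price over networks with $K$ V2V links satisfying Assumption \ref{a:ex} equals $K^K/K!$ in both scenarios. It is approached with $T=2$ as $N\to\infty$.
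\end{theorem}

The proof is in Appendix G. With exogenous observations, a transmission can only harm other links. With feedback it can also inform them, so a missing index may be as damaging as a duplicated one.

\section{Conclusion}

In exchangeable V2X networks with exogenous observations, the worst-case price of one shared policy is $e$ for the sum rate and of order $\sqrt{\log T}$ for delivery within $T$ slots. With interference and rate feedback it is $K^K/K!$. Two questions remain. The profile in the lower bound of Theorem \ref{t:I} has delivery probability $1/K$, and we do not know whether the price stays bounded when separate policies deliver with probability close to one. It is also open which physical channel models keep the price bounded under feedback.

\appendices

\section{Proof of Lemma \ref{l:per}}

We use the elementary inequality
\begin{equation}\label{e:log}
\log(1+y)\le y/\sqrt{1+y},\qquad y\ge0.
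\end{equation}

1) Both sides of the lemma are affine in each entry of $A$, so it suffices to treat $0$--$1$ matrices. For these, Br\'egman's inequality \cite{bregman} states that $\per A\le\prod_j\gamma(r_j)$, where $\gamma(r)=(r!)^{1/r}$ and $\gamma(0)=0$. Since $m!=\gamma(m)^m$, it is enough that $\gamma(r)/(r+c)$ be nondecreasing on $\{0,\dots,m\}$. As $c\ge\sqrt r$ on this range, this follows from
\begin{equation}\label{e:gam}
\frac{\gamma(r)}{\gamma(r-1)}\ge1+\frac1{r-1+\sqrt r},\qquad r\ge2.
\end{equation}

2) For $r=2$, both sides of \eqref{e:gam} equal $\sqrt2$. For $r=3$, the left side exceeds $1.28$ and the right side is below $1.27$. Let $r=u^2\ge4$. The bound $r!\le e\,r^{r+1/2}e^{-r}$ and \eqref{e:log} give
\[
\log\frac{\gamma(r)}{\gamma(r-1)}=\frac{\log r-\log\gamma(r)}{r-1}\ge\frac1r-\frac{\log r}{2r(r-1)}\ge\frac{2u-1}{2u^3}.
\]
By \eqref{e:log}, the logarithm of the right side of \eqref{e:gam} is at most $((u^2+u-1)(u^2+u))^{-1/2}$. The required comparison holds because, for $u\ge2$,
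\[
(2u-1)^2(u^2+u-1)(u+1)-4u^5=u^2(4u+1)(u-2)+4u-1>0.
\]
This proves \eqref{e:gam}. \qed

\section{Proof of Theorem \ref{t:rate} and Corollary \ref{c:rel}}

Put $c=\sqrt K$ and fix $\H$ and the seeds. Let $\E_{\rm perm}$ denote expectation over a uniform assignment of distinct indices, and $\E_{\rm ind}$ expectation over the draws of Algorithm \ref{alg}. We use the Frullani integral, familiar in capacity analysis \cite{hamdi}:
\begin{equation}\label{e:fru}
\log\Big(1+\frac{s}{1+\sum_jx_j}\Big)=\int_0^\infty\frac{e^{-u}(1-e^{-us})}{u}\prod_je^{-ux_j}\,du.
\end{equation}

1) Fix a V2I link, a slot and $u>0$. Let $x_{j,i}$ be the interference that link $j$ causes there under index $i$. Form the $K\times K$ matrix $A$ with entries $a_{j,i}=e^{-ux_{j,i}}$ and row sums $r_j$. The product in \eqref{e:fru} has mean $\per A/K!$ under $\E_{\rm perm}$. Under $\E_{\rm ind}$ its mean is
\[
\prod_j\Big(1-\sum_i\theta_i(1-a_{j,i})\Big)\ge\prod_j\frac{r_j+c}{K+c}\ge\frac{\per A}{K!},
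\]
by Lemma \ref{l:per}. Integrating over $u$, $\H$ and the seeds proves part 1).

2) Fix link $k$ and slot $t$, and condition on $k$ having index $i_0$. This fixes its sub-channel and its received power $s$. Form $A$ as before for this receiver, using only the $m=K-1$ other links and the $m$ other indices. Under $\E_{\rm perm}$ the product has conditional mean $\per A/m!$. Under $\E_{\rm ind}$, discard the outcomes in which another link draws $i_0$. Since silence has probability $c/(K+c)$, the conditional mean is at least
\[
\prod_{j\ne k}\frac{r_j+c}{K+c}\ge\Big(\frac{m+c}{K+c}\Big)^m\frac{\per A}{m!}.
\]
The conditioning event has probability $1/K$ in the first case and $1/(K+c)$ in the second. Integrating over $u$ and summing over $i_0$ yields
\begin{equation}\label{e:path}
\E_{\rm ind}C^v_{k,t}\ge\rho_K\,\E_{\rm perm}C^v_{k,t}.
\end{equation}
Averaging over $\H$ and the seeds gives the rate inequality in part 2).

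3) Put $b=(c^2-1)/\sqrt{c^2+c-1}$. By \eqref{e:log},
\[
-\log\rho_K=\log\Big(1+\frac1c\Big)+(c^2-1)\log\Big(1+\frac1{c^2+c-1}\Big)\le\frac{1+b}{\sqrt{c^2+c}}.
\]
Since $(c-1)(c+1)^2=c(c^2+c-1)-1$, we have $b^2<c(c-1)$. Cauchy--Schwarz gives $(1+b)^2\le(1+c)(1+b^2/c)<c^2+c$. Thus $\rho_K>1/e$.

4) For the corollary, let $v$ be the probability that link $k$ delivers $B$ under the random permutation, given $\H$ and the seeds. Then $\E(1-v)=\eta$, so $\Pr(v<1-\delta)\le\eta/\delta$. Given $\H$ and the seeds, the rates of link $k$ in the slot version are independent across slots and lie in $[0,C_{\max}]$. If $v\ge1-\delta$, their total mean is at least $M=(1-\delta)B/e$ by \eqref{e:path}. By the Chernoff bound, their sum is below $(1-\delta)M$ with probability at most $\exp(-\delta^2M/(2C_{\max}))$. \qed

\section{Proof of Lemma \ref{l:dead}}

Give each column an independent uniform label in $[4]\times[4]$, and take $\A$ to be the columns labeled $(1,1)$. Let $\mathcal D_b$ be the columns with first label $b$.

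1) \emph{Removing columns raises $p$ to $\sqrt p$.} Fix the labels. Let $E_b$ be the event $f(\sum_{i\in\mathcal D_b}x_{\sigma(i),i})>B$, and put $p_b=\Pr(E_b)$. Then
\begin{equation}\label{e:bl}
p\le\Pr(E_1\cap\dots\cap E_4)\le\sqrt{p_1p_2p_3p_4}.
\end{equation}
The first inequality holds because $f$ is nonincreasing. The second is a Brascamp--Lieb inequality for permutations \cite{cll,bclm}, whose semigroup proof we recall.

Let $\mathcal LF(\sigma)=\sum_\tau(F(\sigma\tau)-F(\sigma))$, where $\tau$ ranges over transpositions. Conjugation permutes the transpositions, so $\sigma\tau$ may be replaced by $\tau\sigma$ in this sum. Hence $\mathcal L$ preserves the space of functions of $\sigma|_{\mathcal D_b}$. For $\delta>0$ and $u\ge0$, put $F_b=e^{u\mathcal L}(\mathbf 1_{E_b}+\delta)$ and $F=\prod_b\sqrt{F_b}$. For each $\tau$, at most two of the ratios $v_b=F_b(\sigma\tau)/F_b(\sigma)$ differ from $1$. Therefore $\sum_b(v_b-1)/2\ge\prod_b\sqrt{v_b}-1$, and summing over $\tau$ gives $\partial_uF\ge\mathcal LF$. Since $\E\mathcal LF=0$, the mean $\E F$ is nondecreasing in $u$. Its limit is $\prod_b\sqrt{p_b+\delta}$. Letting $\delta\to0$ proves \eqref{e:bl}.

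By the arithmetic--geometric mean inequality, $\frac14\sum_bp_b\ge\sqrt p$. By symmetry of the labels, $\E p_1\ge\sqrt p$.

Now let $\psi:\mathcal D_1\to[4m]$ be a uniform injection, chosen independently of the second labels, and put $X=\sum_{i\in\mathcal D_1}x_{\psi(i),i}$. Given which columns are mapped into $[m]$, the restriction of $\psi$ to them has the same law as that of $\sigma$. The other columns contribute zero. Hence
\begin{equation}\label{e:sqrt}
\Pr(f(X)>B)\ge\sqrt p.
\end{equation}

2) \emph{A favorable splitting.} Write $X=U+W+V$, where $U$ comes from $\A$, $W$ from label $(1,2)$, and $V$ from labels $(1,3)$ and $(1,4)$. Define
\[
\Delta_t=f_t(U[t]+W[t])-f_t(X[t])\ge0,\qquad\Delta=\sum_t\Delta_t,\qquad S=\{t:U[t]\le W[t]\}.
\]
Let $\mathcal G$ be the event that
\[
f(X)>B,\qquad f(V)\le f(U+W),\qquad S\ne\emptyset,\qquad\sum_{t\in S}\Delta_t\ge\Delta/2.
\]
Condition on $\mathcal D_1$ and $\psi$. The second condition has probability at least $1/2$ by symmetry of the second labels. Exchanging labels $(1,1)$ and $(1,2)$ preserves that condition and all $\Delta_t$. The sets $S$ before and after the exchange cover $[T]$, so at least one of them meets the last two conditions. With $q=\Pr(\mathcal G\mid\text{labels})$, \eqref{e:sqrt} gives $\E q\ge\sqrt p/4$.

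It now suffices to prove
\begin{equation}\label{e:goal}
\E[G(\nu)\mid\text{labels}]\ge q^2/80,
\end{equation}
since Jensen's inequality then gives $\E G(\nu)\ge p/1280$. From here on, fix labels with $q>0$ and set
\[
\alpha=\sqrt{q/8},\qquad r=\lceil8\log(2/\alpha)\rceil,\qquad\varepsilon=\mu^2/2=1/(32L).
\]

3) \emph{Duplicates.} For $i\in\A$ let $M_i=(\nu_i-1)_+$, independent of $\psi$. Then $\E M_i\le\E\nu_i(\nu_i-1)/2=\varepsilon$, and Markov's inequality gives $\Pr(|M|\le m)\ge1/2$. When $|M|\le m$, give each column $i\in\A$ another $M_i$ rows, drawn uniformly without replacement from outside $\psi(\mathcal D_1)$. Let $Z$ be the sum of $x_{j,i}$ over these extra pairs $(j,i)$, and put $Z=0$ when $|M|>m$. In the first case, $U+Z$ comes from a uniform assignment of $1+M_i\ge\nu_i$ rows to each $i\in\A$. By monotonicity of $G$,
\begin{equation}\label{e:GZ}
\E G(\nu)\ge\Pr\big(|M|\le m,\ f(U+Z)>B\big).
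\end{equation}

4) \emph{A sufficient condition.} Put $\kappa=f(V)-B$, which is positive on $\mathcal G$. On $\mathcal G$, let $w$ be the probability vector on $S$ proportional to $\Delta_t$, or the uniform one if $\Delta=0$. Define
\[
\ell=\frac{f(X)-f(X+Z)}{\kappa},\qquad\zeta=\sum_{t\in S}w_t\exp\Big(-\frac{2Z[t]}{1+W[t]}\Big),\qquad\Phi=\mathbf 1\{|M|\le m\}\,e^{-\ell}\zeta\in[0,1].
\]
We claim that, on $\mathcal G$,
\begin{equation}\label{e:suff}
\Phi\ge3/4\quad\Longrightarrow\quad|M|\le m\ \text{ and }\ f(U+Z)>B.
\end{equation}
Indeed, $\Phi\ge3/4$ forces $\zeta\ge3/4$ and $\ell\le\log(4/3)<3/8$. Since $-f_t'(y)=s_t/((1+y)(1+y+s_t))$, for $y\ge W[t]$ and $z\ge0$ we have
\[
-f_t'(y+z)\ge-f_t'(y)\Big(1+\frac z{1+y}\Big)^{-2}\ge-f_t'(y)\exp\Big(-\frac{2z}{1+W[t]}\Big).
\]
Take $z=Z[t]$, integrate $y$ from $U[t]+W[t]$ to $X[t]$, and sum over $t$. This gives $f(U+W+Z)-f(X+Z)\ge\zeta\Delta/2\ge3\Delta/8$. Moreover, $f(V)\le f(U+W)$ implies $\kappa-\Delta\le f(X)-B$. Therefore
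\[
f(U+Z)-B\ge f(U+W+Z)-B\ge f(X)-B-\tfrac38(\kappa-\Delta)\ge\tfrac58(f(X)-B)>0.
\]

5) \emph{Unused rows do little harm.} This step is a conditional Laplace transform argument of the kind used for tangent sequences \cite{delapena}. Reveal $\psi$ first on $\mathcal D_1\setminus\A$, which determines $V$, $W$ and $\kappa$. Then reveal it on $\A$ in increasing order. Just before column $i$ is revealed, let $U_{<i}$ be the partial sum of $U$ and let $R_i$ be the set of unused rows. On $\{\kappa>0\}$, define for each $\bt=(t_1,\dots,t_r)\in[T]^r$
\begin{align*}
\varphi_i^{\bt}(j)&=\frac r\kappa\big[f(V+U_{<i})-f(V+U_{<i}+x_{j,i})\big]+2\sum_{a=1}^r\frac{x_{j,i}[t_a]}{1+W[t_a]}\ge0,\\
b_i^{\bt}&=\frac1{4m}\sum_{j\in R_i}\big(1-e^{-\varphi_i^{\bt}(j)}\big)\in[0,1].
\end{align*}
Both are determined before $\psi(i)$ is revealed, and $\psi(i)$ is then uniform on $R_i$. So the conditional mean of $e^{-\varphi_i^{\bt}(\psi(i))}$ is at most $1-b_i^{\bt}\le e^{-b_i^{\bt}}$. Consequently
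\[
\E\Big[\mathbf 1\{\kappa>0\}\exp\sum_{i\in\A}\big(b_i^{\bt}-\varphi_i^{\bt}(\psi(i))\big)\Big]\le1.
\]
By Markov's inequality and a union bound, the probability that $\kappa>0$ and this exponent exceeds $\log(2T^r/q)$ for some $\bt$ is at most $q/2$.

On $\mathcal G$ we have $f(V+U)\ge f(X)>B$. Hence, for $\bt\in S^r$, telescoping gives
\[
\sum_{i\in\A}\varphi_i^{\bt}(\psi(i))=\frac r\kappa\big[f(V)-f(V+U)\big]+2\sum_{a=1}^r\frac{U[t_a]}{1+W[t_a]}\le3r.
\]
There is thus an event $\mathcal G'\subseteq\mathcal G$, determined by $\psi$ and of probability at least $q/2$, on which
\begin{equation}\label{e:b}
\sum_{i\in\A}b_i^{\bt}\le rL+\log(2/q)\qquad\text{for all }\bt\in S^r.
\end{equation}

6) \emph{A moment bound.} Fix $\psi\in\mathcal G'$. Each $f_t$ is convex, so $f(y)-f(y+x)$ is nonincreasing in $y$ for $x\ge0$. Add the extra pairs to $X$ one at a time. Since $X\ge V+U_{<i}$,
\[
f(X)-f(X+Z)\le\sum_{(j,i)\text{ extra}}\big[f(V+U_{<i})-f(V+U_{<i}+x_{j,i})\big].
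\]
Expanding $\zeta^r$ and writing $w_{\bt}=\prod_aw_{t_a}$, we obtain
\[
\Phi^r\ge\mathbf 1\{|M|\le m\}\sum_{\bt\in S^r}w_{\bt}\prod_{(j,i)\text{ extra}}e^{-\varphi_i^{\bt}(j)}.
\]
Given $M$ with $|M|\le m$ and the earlier extra rows, an extra row for column $i$ is uniform on a subset of $R_i$ of size at least $2m$. Its factor therefore has conditional mean at least $(1-2b_i^{\bt})_+$. With $0^0=1$, it follows that
\[
\E[\Phi^r\mid\psi,M]\ge\mathbf 1\{|M|\le m\}\sum_{\bt\in S^r}w_{\bt}\prod_{i\in\A}(1-2b_i^{\bt})_+^{M_i}.
\]
Harris's inequality \cite{harris} states that two bounded nonincreasing functions of independent real random variables have nonnegative covariance. Apply it to the indicator and the product, as functions of the $M_i$. For $b\in[0,1]$, Bernoulli's inequality gives $\E(1-2b)_+^{M_i}\ge1-2\varepsilon b\ge e^{-4\varepsilon b}$. Using \eqref{e:b}, $4\varepsilon L=1/8$ and $4\varepsilon\le1/2$, we get
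\[
\E[\Phi^r\mid\psi]\ge\tfrac12\exp\big(-4\varepsilon(rL+\log(2/q))\big)\ge\alpha e^{-r/8}.
\]

7) Since $\Phi\le1$ and $(3/4)^r\le e^{-r/4}$,
\[
\Pr(\Phi\ge3/4\mid\psi)\ge e^{-r/8}(\alpha-e^{-r/8}).
\]
The choice of $r$ gives $e^{-1/8}\alpha/2\le e^{-r/8}\le\alpha/2$. The right side is therefore at least $\alpha^2/5=q/40$. Combining this with $\Pr(\mathcal G')\ge q/2$, \eqref{e:suff} and \eqref{e:GZ} proves \eqref{e:goal}. \qed

\section{Proof of Theorem \ref{t:dead}}

The V2I statement follows from Theorem \ref{t:rate}, because $\lambda/K\le1/(K+\sqrt K)$.

1) Let $\A$ contain each index independently with probability $1/16$. Fix $\H$, the seeds, a link $k$ and an index $i_0$. Under $\pi_{i_0}$, link $k$ has a fixed sub-channel and received power $s_t$ in each slot. For the $m=K-1$ other links $j$ and the $m$ other indices $i$, let $x_{j,i}[t]$ be the interference that $j$ causes to $k$ on that sub-channel when it follows $\pi_i$. With $f$ as in \eqref{e:f}, the number $p=p_{i_0}$ in Lemma \ref{l:dead} is the probability that link $k$ accumulates more than $B$ under the random permutation, given that it receives $i_0$.

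2) In Algorithm \ref{alg}, the event that $i_0\in\A$ and link $k$ draws $i_0$ has probability $\lambda/(16K)$. Condition on it and on $\A$. Add $3m$ fictitious links with zero gains that draw indices in the same way. Let $\nu'_i$ count the draws of $i$ among the $4m$ links other than $k$. Given these counts, the assignment is uniform. So link $k$ accumulates more than $B$ with probability at least
\begin{equation}\label{e:cnt}
\E\big[\mathbf 1\{\nu'_{i_0}=0\}\,G((\nu'_i)_{i\ne i_0})\big].
\end{equation}

3) One link's draw can be realized as the first arrival in $[0,1]$, if any, of independent Poisson processes indexed by $\A$, each of rate
\[
-\frac1{|\A|}\log\Big(1-\frac{|\A|\lambda}K\Big)\le\frac{2\lambda}K.
\]
Hence $\nu'$ is coordinatewise dominated by independent Poisson variables of mean $8\lambda=\mu$. The function in \eqref{e:cnt} is nonincreasing, and $\A\setminus\{i_0\}$ still contains each other index independently with probability $1/16$. By Lemma \ref{l:dead}, the average of \eqref{e:cnt} over $\A$ is at least $e^{-\mu}p_{i_0}/1280$.

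4) Sum over $i_0$ and $k$, and average over $\H$ and the seeds. Since $\lambda e^{-\mu}/(16\cdot1280)\ge10^{-6}/\sqrt L$, the claimed inequality holds on average over $\A$, with delivery defined by a strict inequality. Apply this to payloads $B'<B$ and let $B'\uparrow B$ to obtain it for $D_k$. Some deterministic $\A$ does at least as well as the average. \qed

\section{Proof of Theorem \ref{t:I}}

The upper bound follows from Theorem \ref{t:dead}. For the lower bound, we construct a network with $T=1+K^22^K$ and price $\Omega(\sqrt K)$. Other large values of $T$ are handled by adding slots with zero gains, and small values by $\Gamma\ge1$.

1) \emph{The network.} Take $N=K$, powers $\{0,1\}$ and $\omega=0$. There is an initial slot, and one slot $(i,h,\tau)$ for each $i,h\in[K]$ and $\tau\in\{0,1\}^K$. Link $k$ observes only a string $z_k\in\{0,1\}^K$. It also has a hidden pair $(i_k,h_k)\in[K]^2$. All these variables are independent and uniform. Its direct gain is zero except in the following cases.
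\begin{itemize}
\item \emph{Required slots}: the initial slot on sub-channel $i_k$, and the slots $(i,h,\tau)$ with $i\ne i_k$ and $\tau[i_k]\ne z_k[h]$ on sub-channel $1$. Each has interference-free rate $2^K$. Their number is $d=1+(K-1)K2^{K-1}$.
\item \emph{Contested slots}: the $2^K$ slots $(i_k,h_k,\tau)$ on sub-channel $1$. Each has interference-free rate $1$.
\end{itemize}
In the initial slot and in the contested slots of $k$, the cross gains into receiver $k$ are so large that any interferer reduces its rate below $2^{-K}$. All other cross gains are zero. Both assumptions hold.

Set $B=d2^K+1$. Link $k$ delivers exactly when it obtains the full rate in every required slot and in at least one contested slot. Indeed, losing a required slot leaves at most $(d-1)2^K+2^{-K}+2^K<B$. If no contested slot is obtained in full, these slots contribute less than $1$ in total.

2) \emph{Separate policies.} Link $j$ uses sub-channel $j$ in the initial slot. In slot $(i,h,\tau)$ it transmits, on sub-channel $1$, exactly when $i=j$ or $\tau[j]\ne z_j[h]$. If $i_k=k$, link $k$ obtains all its required slots. It is also alone in a contested slot with $\tau[j]=z_j[h_k]$ for all $j\ne k$. Thus $D_k=1/K$ and $J_{\rm I}=1$.

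3) \emph{Shared policies.} Fix any shared policy. Say that a link with string $z$ has \emph{type} $j$ if it transmits on sub-channel $j$ in the initial slot, and on sub-channel $1$ in all slots $(i,h,\tau)$ with $i\ne j$ and $\tau[j]\ne z[h]$. A link has at most one type. The pairs (type, string) are i.i.d.\ across links and independent of the hidden pairs. Let $\beta_j$ be the probability of type $j$.

If $(i_k,h_k)=(i,h)$, delivery requires that link $k$ have type $i$ and that the other links meet two conditions. First, none has type $i$. Second, no two have a common type $j\ne i$ and different bits $z[h]$, since two such links occupy every slot $(i,h,\tau)$. Let $q_{i,h}$ be the probability that both conditions hold. Then
\begin{equation}\label{e:low}
J_{\rm I}\le\sum_i\beta_i\,\frac1K\sum_hq_{i,h}.
\end{equation}
Replace the $K-1$ other links by a Poisson number of mean $K/4$. This number is at most $K-1$ with probability at least $3/4$, and deleting links preserves both conditions. Put $a_j=K\beta_j/4$. Let $u_{j,h}$ be the probability that both values of $z[h]$ occur among links of type $j$ in the Poisson population. Different types are now independent, so
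\begin{equation}\label{e:qih}
q_{i,h}\le\frac43e^{-a_i}\prod_{j\ne i}(1-u_{j,h})\le\frac43e^{-a_i}\min\big\{1,e^{1-\sum_ju_{j,h}}\big\}.
\end{equation}

4) \emph{A type cannot fix many bits.} Types with $\beta_j<K^{-2}$ contribute at most $1/K$ to \eqref{e:low}. Put $b_j=0$ for them and $b_j=\min\{a_j,1\}$ otherwise, and let $Y=\sum_jb_j^2$. We may assume $Y>0$.

Suppose $b_j>0$. Given type $j$, the law of $z$ has density at most $K^2$ relative to the uniform law. Its relative entropy is thus at most $2\log K$, and it is at least the sum of the relative entropies of the single bits. Call $(j,h)$ \emph{biased} if $\Pr(z[h]=1\mid\text{type }j)\notin[1/4,3/4]$. By Pinsker's inequality, each biased bit contributes at least $1/8$. So at most $16\log K$ values of $h$ are biased for $j$.

If $(j,h)$ is not biased, then $u_{j,h}\ge(1-e^{-b_j/4})^2\ge b_j^2/64$. By Markov's inequality, the biased types carry more than half of $Y$ for at most a fraction $32(\log K)/K$ of the values of $h$. For every other $h$, we have $\sum_ju_{j,h}\ge Y/128$.

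5) For $b_i>0$ we have $\beta_ie^{-a_i}\le4b_i/K$. Also $\sum_ib_i\le\min\{K,\sqrt{KY}\}$. Substituting into \eqref{e:low} and \eqref{e:qih} gives
\[
J_{\rm I}\le\frac1K+\frac{16}3\Big(\sqrt{\frac YK}\,e^{1-Y/128}+\frac{32\log K}K\Big)=O(K^{-1/2}),
\]
uniformly over shared policies. Together with step 2), this proves the lower bound. \qed

\section{Proof of Theorem \ref{t:II}}

The upper bound follows from Theorem \ref{t:rate}. For the lower bound, take $N=T=1$, $\omega=0$, powers $\{0,1\}$ and no observations. Let all direct gains be $1$ and all cross gains be $g$. A profile with one transmitting link earns $\log2$. A shared policy that transmits with probability $\theta$ earns at most
\[
K\theta(1-\theta)^{K-1}\log2+K\log(1+1/g)\le(1-1/K)^{K-1}\log2+K/g.
\]
Let $g\to\infty$. \qed

\section{Proof of Theorem \ref{t:fb}}

1) Use the episode version of Algorithm \ref{alg} with $\theta_i=1/K$. The draws form a permutation with probability $K!/K^K$. Given any such permutation, the expected objective equals $J(\bpi)$ by Assumption \ref{a:ex}. Otherwise it is nonnegative. Hence $\Gamma\le K^K/K!$.

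2) Take $T=2$, $N\ge K$, $\omega=0$, $B=1$ and powers $\{0,1\}$, with no observations besides the feedback. Let $s_1,\dots,s_K$ be independent and uniform on $[N]$. In slot $1$, all direct and cross gains on sub-channel $n\le K$ equal $s_n/N^2$, and those on other sub-channels are zero. Every rate in this slot is at most $1/N<B$. In slot $2$, cross gains are zero. The direct gain is $e-1$ on the sub-channel $n^*\equiv\sum_ns_n\pmod N$ and zero elsewhere. This network is exchangeable.

With separate policies, link $k$ transmits on sub-channel $k$ in slot $1$. It learns $s_k$ from its rate and every other $s_n$ from the interference. All links then use $n^*$ in slot $2$, so both objectives are at least $K$.

3) Under a shared policy, the actions in slot $1$ are i.i.d.\ and independent of the $s_n$. If a link transmits on sub-channel $n$ with probability $\beta_n$, the first $K$ sub-channels are all used with probability $K!\prod_{n\le K}\beta_n\le K!/K^K$. If one of them is unused, its variable $s_n$ affects no feedback. Then $n^*$ is uniform given all seeds and all feedback. So each link transmits on $n^*$ in slot $2$ with probability at most $K!/K^K+1/N$, and both objectives are at most $K(K!/K^K+2/N)$. Let $N\to\infty$. \qed

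\end{document}
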